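# OPTIMAL ADDITIVE ERROR FOR MINIMUM ENCLOSING BALL AND K-CENTER WITH CONCENTRATED GEO-PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under concentrated geo-privacy (CGP), users perturb their own points so that nearby inputs are hard to distinguish. A recent coreset construction in this model encloses $n$ points of $\mathbb{R}^d$ in a $(1+\gamma)$-approximate ball, with an additive error that diverges as $\gamma\to0$. We determine the optimal additive error for every approximation ratio $\alpha\ge1$. With privacy parameter $\rho$ and failure probability $\beta$, it is
$$\Theta\!\left(\frac{\psi(\alpha)\sqrt d+\sqrt{d/n}+\sqrt{2\ln(n/\beta)}}{\sqrt{2\rho}}\right),\qquad \psi(\alpha)=\big(1-(\alpha/2)^{2/3}\big)_+^{3/2}.$$
For fixed $\alpha$ and $\beta$, this expression is asymptotically exact, including the constant, whenever one of its three terms dominates. Two rounds attain the bound, and one round suffices for fixed $\alpha<2$. The lower bounds allow any number of rounds. For $k$-center with $k\ge2$, the optimal error is $\Theta(\sqrt{(d+\ln(n/\beta))/\rho})$ at every ratio, and we find its leading constant in high dimensions.

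## 1 INTRODUCTION

The Euclidean $k$-center problem asks for $k$ balls of the smallest common radius that cover a dataset. The case $k=1$ is the minimum enclosing ball (MEB) problem. Without privacy, farthest-first traversal gives a 2-approximation (Gonzalez, 1985), and coresets give $(1+\gamma)$-approximations in any dimension (Badoiu et al., 2002; Badoiu & Clarkson, 2003).

Standard differential privacy hides arbitrary changes to a point, so private MEB algorithms leave some points uncovered (Nissim & Stemmer, 2018; Mahpud & Sheffet, 2022). Metric privacy (Chatzikokolakis et al., 2013) and its concentrated variant CGP (Liang & Yi, 2023) let the privacy loss grow with the distance between inputs. This makes it possible to cover every point, at the price of an additive error in the radius.

The closest earlier work is Anonymous (2026). Write $\sigma=1/\sqrt{2\rho}$. For MEB, that paper obtains ratio $1+\gamma$ in $O(1/\gamma)$ rounds, with additive error
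$$O\big(\sigma\sqrt d+\sigma\sqrt{\log(n/(\gamma\beta))/\gamma}\big)$$
(its Theorem 3.7). The coefficient of $\sigma\sqrt d$ in that bound exceeds $2.82$. For $k$-center, its error grows as $\sqrt k$ at ratio 2 and as $2^{O(k\log k/\gamma^2)}$ at ratio $1+\gamma$. It gives no lower bounds, and we know of none for these problems.

Input perturbation is a second, folklore, benchmark. Each user adds Gaussian noise once, which with probability $1-\beta$ moves every point by at most $\sigma(\sqrt d+\sqrt{2\ln(n/\beta)})$. Solving the noisy instance gives ratio 1 and twice this additive error, by the triangle inequality. We improve on both benchmarks and prove matching lower bounds.

**Our Results** For MEB, we find the whole trade-off between the ratio and the additive error (Theorem 4.5). When $n\to\infty$ and $\ln n=o(d)$, the optimal error is $(\psi(\alpha)+o(1))\sigma\sqrt d$, where
$$(\alpha/2)^{2/3}+\psi^{2/3}=1\qquad(1\le\alpha\le2).$$
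Thus ratio exactly 1 costs $\psi(1)\sigma\sqrt d\approx0.2251\,\sigma\sqrt d$. From ratio 2 onward, the dependence on the dimension drops to $\sqrt{d/n}$. For $k\ge2$ there is no such trade-off. The table shows the limiting coefficient of $\sigma\sqrt d$ in this regime, for fixed $k,\gamma,\beta$.

| Problem and ratio | Anonymous (2026) | Input perturbation bound | This paper (optimal) |
|---|---|---|---|
| MEB, ratio $1$ | no bound | $2$ | $0.2250\ldots$ |
| MEB, ratio $1+\gamma$ | $\sqrt2(2+\gamma)$ | $2$ | $\psi(1+\gamma)$ |
| $k$-center, $k\ge2$, ratio $1$ | no bound | $2$ | $1$ |

Our MEB algorithm shrinks a convex combination of the noisy points toward their mean. It selects the combination by minimizing a bias-corrected estimate of the true covering radius. The main step is a geometric inequality (Lemma 3.3), which shows that no dataset forces a larger leading error than a single outlier does.

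Shrinkage and bias-corrected risk estimation are classical (Stein, 1981), as is matching a linear estimator with a Gaussian prior (Pinsker, 1980). Our estimation lower bound is a constant-probability analog of the van Trees inequality (Gill & Levit, 1995). Dong et al. (2021) and Wei et al. (2026) prove related high-dimensional optimality results for Gaussian noise among additive mechanisms. Huang et al. (2025) study clustering coresets built from noisy points.

## 2 PRELIMINARIES

**Euclidean Clustering Problems** User $i$ holds $x_i\in\mathbb{R}^d$, and $P=(x_1,\dots,x_n)$. Unmarked norms are Euclidean. Let
$$\mathrm{OPT}_k(P)=\min_{|C|\le k}\max_i d(x_i,C).$$
We use the standard fact that the center $c$ of the MEB $B(c,s)$ of a finite set $Y$ is a convex combination of at most $d+1$ points of $Y$ on its boundary. These points have the same MEB as $Y$, and
$$\max_{y\in Y}\|y-c'\|^2\ge s^2+\|c'-c\|^2\quad\text{for all }c'.\tag{1}$$

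**Concentrated Geo-Privacy** Let $D_a$ be the Rényi divergence of order $a$.

**Definition 2.1** (CGP; Liang & Yi, 2023). *A mechanism $\mathcal M$ on $\mathbb{R}^d$ is $\rho$-CGP if $D_a(\mathcal M(x)\|\mathcal M(x'))\le a\rho\|x-x'\|^2$ for all $x,x'$ and $a>1$.*

Adding $\mathcal N(0,\sigma^2I)$ to a 1-Lipschitz function is $\rho$-CGP, and budgets add under adaptive composition (Liang & Yi, 2023).

A *local $\rho$-CGP protocol* consists of finitely many steps. In each step, the curator uses the transcript and public coins to choose a user, a budget $\rho'$, and a $\rho'$-CGP randomizer. The user publishes the randomizer's output on their point. On every run, the budgets charged to each user total at most $\rho$. The algorithms of Anonymous (2026) have this form.

**Lemma 2.2.** *The transcript laws of such a protocol on $P$ and $P'$ satisfy $D_a(Q_P\|Q_{P'})\le a\rho\sum_i\|x_i-x_i'\|^2$ for all $a>1$.*

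**Definition 2.3** (Optimal Additive Error). *For given $n,d,\rho,\beta$, let $E_k(\alpha)$ be the infimum of all $E\ge0$ with the following property. Some local $\rho$-CGP protocol outputs a set $C$ of at most $k$ centers and a radius $\hat r$ such that, for every $P$, with probability at least $1-\beta$,*
$$\max_i d(x_i,C)\le\hat r\le\alpha\,\mathrm{OPT}_k(P)+E.$$

Anonymous (2026) calls any subset of $\mathbb{R}^d$ a coreset if its optimal centers are good for $P$. In that sense $C$ is itself a coreset of size at most $k$. For MEB, the two points $\hat c\pm\hat re_1$ also encode the certified ball $B(\hat c,\hat r)$. We therefore concentrate on the error.

## 3 ALGORITHMS FOR MEB AND K-CENTER WITH CGP

All our algorithms begin with each user releasing one noisy vector. Proofs are in Appendix A.

### 3.1 MINIMUM ENCLOSING BALL

**Shrinkage Construction** A parameter $\epsilon\in[0,1/2]$ sets the share of the budget spent on an optional second round. Put $\sigma_1=\sigma/\sqrt{1-\epsilon}$ and
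$$L=\ln(8n^3/\beta),\quad N=\sigma_1\sqrt d,\quad M=N/\sqrt n,\quad \ell=\sigma_1\sqrt{2L},\quad \kappa=2N\ell+\ell^2.$$

> **Algorithm 1** CGP-MEB-SHRINK
>
> **Input:** Dataset $P$ and parameters $\rho,\beta,\epsilon$. **Output:** Ball $B(\hat c,\hat r)$.
>
> 1. User $i$ sends $y_i=x_i+\xi_i$, where $\xi_i\sim\mathcal N(0,\sigma_1^2I_d)$. Let $\bar y$ be the mean of these reports, and let $z_i=y_i-\bar y$.
> 2. If $\epsilon=0$, set $b_j=\|z_j\|^2-N^2(1-2/n)$, $\lambda=\ell$, and $\eta=5\kappa$.
> 3. If $\epsilon>0$, user $j$ sends $\|x_j-\bar y\|+\zeta_j$, where $\zeta_j\sim\mathcal N(0,\sigma^2/\epsilon)$. Let $b_j$ be the square of this report. Set $\lambda=\sigma\sqrt{2L/\epsilon}$ and $\eta=2M\lambda+3\lambda^2$.
> 4. Write $z(v)=\sum_iv_iz_i$ and $c(v)=\bar y+z(v)$. Over $v\ge0$ with $\|v\|_1\le1$, find a minimizer $\hat v$ of
> $$\Phi(v)=\|z(v)\|^2+\max_j\Big\{b_j-2\langle z_j,z(v)\rangle+2N^2\big(v_j-\|v\|_1/n\big)\Big\}+4\kappa\|v\|_1+\eta.$$
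> 5. Return $\hat c=c(\hat v)$ and $\hat r=\sqrt{\max\{\Phi(\hat v),0\}}+8\lambda$.

The two reports use budgets $(1-\epsilon)\rho$ and $\epsilon\rho$, so this is a local $\rho$-CGP protocol. Step 4 is a convex quadratic program in $n+1$ variables. The ratio $\alpha$ is not an input. In both cases $\lambda\ge\ell$.

**Theoretical Analysis** Let $r=\mathrm{OPT}_1(P)$ and $h(c)=\max_j\|x_j-c\|$. Let $\bar x$ and $\bar\xi$ be the means of the points and of the noise vectors. We first control the inner products that involve noise.

**Lemma 3.1.** *With probability at least $1-\beta$, the following event $\mathcal G$ holds. For all $i,j,m$,*
$$|\langle\xi_i,x_j-x_m\rangle|\le\ell\|x_j-x_m\|,\qquad|\langle\xi_i,\xi_j\rangle-N^2\mathbf 1_{i=j}|\le\kappa,\qquad\|\bar\xi\|\le M+\ell,$$
*and $|\zeta_j|\le\lambda$ if $\epsilon>0$.*

On this event, $\Phi$ tracks the squared covering radius of all candidate centers at once.

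**Lemma 3.2.** *On $\mathcal G$, every feasible $v$ satisfies*
$$-8r\lambda\le\Phi(v)-h(c(v))^2\le8r\lambda+8\kappa\|v\|_1+2\eta.$$

It remains to exhibit one good candidate. Moving the center toward extreme points improves coverage, but adds their noise to the center. The next lemma balances the two effects.

**Lemma 3.3.** *Let $u_i=x_i-\bar x$, and define*
$$\theta=\frac{4r^2}{N^2+4r^2},\qquad F=\sqrt{\max\{\theta N^2,\ r^2+\theta N^2/2\}}.$$
*There is a probability vector $w$ such that*
$$\max_j\Big\|u_j-\theta\sum_iw_iu_i\Big\|^2+\theta^2N^2\|w\|^2\le F^2.$$

The function $\psi$ arises from the linear upper bounds on $F$.

**Lemma 3.4.** *For every $\alpha\ge1$, we have $F\le\alpha r+\psi(\alpha)N$ and $\psi(\alpha)<1/4$.*

**Theorem 3.5.** *With probability at least $1-\beta$, the ball returned by Algorithm 1 contains $P$ and satisfies the following bound.*

*(i) If $\epsilon=0$ (one round), then for all $\alpha\in[1,2)$ simultaneously,*
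$$\hat r\le\alpha\,\mathrm{OPT}_1(P)+\sigma\Big(\psi(\alpha)\sqrt d+\sqrt{d/n}+\frac{12\sqrt{2L}}{\psi(\alpha)}\Big).$$

*(ii) If $\epsilon\in(0,1/2]$ (two rounds), then for all $\alpha\ge1$ simultaneously,*
$$\hat r\le\alpha\,\mathrm{OPT}_1(P)+\sigma\Big(\frac{\psi(\alpha)\sqrt d+\sqrt{d/n}}{\sqrt{1-\epsilon}}+24\sqrt{2L/\epsilon}\Big).$$

**Many Users** When the logarithmic term dominates, simpler protocols attain its optimal coefficient. For $\alpha<2$, the key fact is that the MEB of the noisy points almost contains the true points.

**Theorem 3.6.** *Let $n\ge2$, $t=\sqrt{2\ln(4(d+1)/\beta)}$, and $\omega=\sqrt d+\sqrt{2\ln(2n/\beta)}$.*

*(i) A one-round protocol achieves ratio 1 with additive error $\sigma(\omega+\sqrt d+t+\sqrt{2t\omega})$.*

*(ii) For every $\delta\in(0,1)$, a two-round protocol achieves ratio 2 with additive error*
$$\sigma\,\frac{\sqrt d+\sqrt{2\ln(3/\beta)}}{\sqrt{\delta n}}+\sigma\,\frac{\sqrt{2\ln(3n/\beta)}+\sqrt{2\ln(3/\beta)}}{\sqrt{1-\delta}}.$$

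### 3.2 K-CENTER

Users perform Step 1 of Algorithm 1 with $\epsilon=0$. The curator partitions the noisy points with any non-private $\alpha$-approximation algorithm for $k$-center. Let $C$ consist of the MEB centers of the parts, and let $s$ be the largest of their MEB radii. The output is $C$ together with $\hat r=\max\{s,N\}+7\ell$.

**Theorem 3.7.** *This one-round protocol is $\rho$-CGP. For every $k$, with probability at least $1-\beta$,*
$$\max_id(x_i,C)\le\hat r\le\alpha\sqrt{\mathrm{OPT}_k(P)^2+\sigma^2d}+10\alpha\sigma\sqrt{2L}.$$

An exact solver, which need not be efficient, gives $E_k(1)\le\sigma(\sqrt d+10\sqrt{2L})$. The solvers of Gonzalez (1985) and Badoiu et al. (2002) give ratios $2$ and $1+\gamma$ for $\gamma\le 1$. In both cases the additive error is $O(\sigma\sqrt{d+L})$, independently of $k$ and $\gamma$.

## 4 LOWER BOUNDS FOR MEB AND K-CENTER WITH CGP

Throughout this section, $0<\beta\le1/8$. There are two obstacles to accuracy. First, a private point cannot be located precisely.

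**Lemma 4.1.** *Let $\mathcal M:\mathbb{R}^d\to\mathbb{R}^d$ be $\rho'$-CGP, let $X\sim\mathcal N(0,\tau^2I_d)$, and let $\nu=(\tau^{-2}+2\rho')^{-1/2}$. Then*
$$\Pr\big[\|X-\mathcal M(X)\|\le\nu(\sqrt d-12)\big]\le1/2.$$

Second, one displaced user can hide among many others. Define
$$R_m=\sigma\max\Big\{\sqrt{2\ln m}-3,\ \sqrt{\ln(1/(7\beta))}\Big\}=\Theta\big(\sigma\sqrt{\ln(m/\beta)}\big).$$

**Lemma 4.2.** *Fix a local $\rho$-CGP protocol and a dataset in which users $1,\dots,m$ are at the origin. Let $Q_0$ be the transcript law. Let $Q_i$ be the law after user $i$ is moved to a fixed point of norm $R_m$. If $Q_0(A)\ge2/5$, then $Q_i(A)>\beta$ for some $i\le m$.*

**Theorem 4.3.** *For all $n,d\ge1$ and $\alpha\ge1$,*
$$E_1(\alpha)\ge\max\Big\{\sigma\big(\psi(\alpha)\sqrt d-12\big),\ \sigma\big(\sqrt{d/n}-12\big),\ R_n\Big\}.$$

**Theorem 4.4.** *For $k\ge2$, $n\ge2k$, and $\alpha\ge1$,*
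$$E_k(\alpha)\ge\max\big\{\sigma(\sqrt d-12),\ R_{n-k+2}/2\big\}.$$

Only the bound $R_n$ in Theorem 4.3 uses the reported radius. The others apply even to protocols that output centers alone. Combining them with Section 3 gives our main result.

**Theorem 4.5.** *Let $\alpha\ge1$ and $0<\beta\le1/8$.*

*(i) For all $n,d\ge1$, with absolute implied constants,*
$$E_1(\alpha)=\Theta\Big(\sigma\big(\psi(\alpha)\sqrt d+\sqrt{d/n}+\sqrt{\ln(n/\beta)}\big)\Big).$$

*(ii) Fix $\alpha$ and $\beta$, and let $T$ be one of $\psi(\alpha)\sqrt d$, $\sqrt{d/n}$, and $\sqrt{2\ln n}$. If $T\to\infty$ and the other two are $o(T)$, then $E_1(\alpha)=(1+o(1))\sigma T$.*

*(iii) For $k\ge2$ and $n\ge2k$, with absolute implied constants, $E_k(\alpha)=\Theta(\sigma\sqrt{d+\ln(n/\beta)})$. If $\ln(n/\beta)=o(d)$, then $E_k(\alpha)=(1+o(1))\sigma\sqrt d$.*

## 5 CONCLUSION

We have determined the optimal additive error of MEB and $k$-center under local CGP up to absolute constants. We have also found the leading constant for MEB whenever one term dominates, and for $k$-center in high dimensions. The constant remains open when two terms are comparable, as does the need for a second round at ratios $\alpha\ge2$.

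Our protocols collect a vector from every user, whereas the MEB algorithm of Anonymous (2026) collects only $O(1/\gamma)$ vectors in total. We have not optimized communication or the constants in lower-order terms, and we do not treat $(k,z)$-clustering for finite $z$.

## A PROOFS

We use three published inequalities. Here $G\sim\mathcal N(0,I_d)$, $t>0$, and $\Psi(b)=\Pr[\mathcal N(0,1)>b]$.

- **(F1)** $\Pr\big[\,|\|G\|^2-d|>2\sqrt{dt}+2t\,\big]\le2e^{-t}$ (Laurent & Massart, 2000).
- **(F2)** If $\mathbb Ee^{\langle u,S\rangle}\le e^{\|u\|^2/2}$ for all $u\in\mathbb{R}^d$, then $\Pr[\|S\|^2>d+2\sqrt{dt}+2t]\le e^{-t}$ (Hsu et al., 2012). Hence $\Pr[\|S\|>\sqrt d+t]\le e^{-t^2/2}$. This applies in particular to $G$.
- **(F3)** If $B$ is closed and $\Pr[G\notin B]=\Psi(b)$, then $\Pr[d(G,B)>t]\le\Psi(b+t)$ (Borell, 1975).

### A.1 PROOF OF LEMMA 2.2

We use the supermartingale argument of Feldman & Zrnic (2021). Suppose step $s$ charges $\rho_s$ to user $i_s$. Let $\Lambda_t$ be the likelihood ratio of the first $t$ steps under $P$ against $P'$. By Definition 2.1,
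$$\Lambda_t^a\exp\Big(-a(a-1)\sum_{s\le t}\rho_s\|x_{i_s}-x'_{i_s}\|^2\Big)$$
is a nonnegative supermartingale under $Q_{P'}$ that starts at 1. The sum never exceeds $\rho\sum_i\|x_i-x_i'\|^2$. Taking expectations at termination proves the claim. ∎

### A.2 PROOFS FOR SECTION 3

**Proof of Lemma 3.1.** Each inequality of the first kind fails with probability at most $2e^{-L}$, as does each bound on $\zeta_j$.

Since $\sigma_1^2(2\sqrt{dL}+2L)\le\kappa$, (F1) bounds the failure probability of each diagonal inequality of the second kind by $2e^{-L}$. For $i\ne j$, write
$$2\langle\xi_i,\xi_j\rangle=\|(\xi_i+\xi_j)/\sqrt2\|^2-\|(\xi_i-\xi_j)/\sqrt2\|^2.$$
Then (F1) gives failure probability at most $4e^{-L}$ per unordered pair. By (F2), the bound on $\bar\xi$ fails with probability at most $e^{-L}$. The total is at most $(2n^3+2n^2+2n+1)e^{-L}\le\beta$. ∎

**Proof of Lemma 3.2.** We have $z_i=(x_i-\bar x)+\xi_i-\bar\xi$, and $P$ has diameter at most $2r$. On $\mathcal G$, therefore,
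$$\big|\langle\xi_j,z_i\rangle-N^2(\mathbf 1_{i=j}-1/n)\big|\le2r\ell+2\kappa.\tag{2}$$
We claim that
$$\big|b_j-\|x_j-\bar y\|^2\big|\le4r\lambda+\eta.\tag{3}$$
If $\epsilon=0$, expand $\|x_j-\bar y\|^2=\|z_j\|^2-2\langle\xi_j,z_j\rangle+\|\xi_j\|^2$. By (2), the error is at most $4r\ell+5\kappa$. If $\epsilon>0$, the error is at most $2\lambda(2r+M+\ell)+\lambda^2\le4r\lambda+\eta$. This proves (3).

Since $x_j-\bar y=z_j-\xi_j$,
$$\|x_j-c(v)\|^2=\|x_j-\bar y\|^2-2\langle z_j,z(v)\rangle+2\langle\xi_j,z(v)\rangle+\|z(v)\|^2.$$
Replace the first term by $b_j$ and the third by $2N^2(v_j-\|v\|_1/n)$. By (2) and (3), the value changes by at most $8r\lambda+4\kappa\|v\|_1+\eta$. Taking the maximum over $j$ gives the lemma. ∎

**Proof of Lemma 3.3.** The case $r=0$ is trivial, so assume $r>0$. For probability vectors $p$ and $w$, let
$$J(p,w)=\sum_jp_j\Big\|u_j-\theta\sum_iw_iu_i\Big\|^2+\theta^2N^2\|w\|^2.$$
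This function is continuous, linear in $p$, and convex in $w$. By the minimax theorem,
$$\min_w\max_pJ(p,w)=\max_p\min_wJ(p,w)\le\max_pJ(p,p).$$
It thus suffices to prove $J(p,p)\le F^2$ for every $p$.

Let $\mu=\sum_jp_ju_j$ and $V=\sum_jp_j\|u_j-\mu\|^2$. The $u_j$ lie in a ball $B(o,r)$, which also contains their mean $0$. Hence
$$\|o\|\le r,\qquad V+\|\mu-o\|^2=\sum_jp_j\|u_j-o\|^2\le r^2.$$
Put $q=1-V/(2r^2)$, so that $q\in[1/2,1]$. Then
$$\|\mu\|^2\le2\|o\|^2+2\|\mu-o\|^2\le4r^2-2V=4r^2q.$$
Moreover,
$$V=\tfrac12\sum_{i\ne j}p_ip_j\|u_i-u_j\|^2\le2r^2(1-\|p\|^2),$$
so $\|p\|^2\le q$. Using $4r^2(1-\theta)=\theta N^2$, we obtain
$$\begin{aligned}J(p,p)&=V+(1-\theta)^2\|\mu\|^2+\theta^2N^2\|p\|^2\\&\le2r^2(1-q)+q\big(4r^2(1-\theta)^2+\theta^2N^2\big)\\&=2r^2(1-q)+q\,\theta N^2.\end{aligned}$$
The last expression is affine in $q$. Its values at $q=1$ and $q=1/2$ are the two terms defining $F^2$. ∎

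**Proof of Lemma 3.4.** Rescale so that $N=1$. Write $2r=\tan\phi$ with $\phi\in[0,\pi/2)$, so that $\sqrt\theta=\sin\phi$.

The function $\sin\phi-(\alpha/2)\tan\phi$ is nonpositive if $\alpha\ge2$. If $\alpha<2$, it is maximized where $\cos^3\phi=\alpha/2$, and its maximum is $\sin^3\phi$. In both cases,
$$\psi(\alpha)=\max_{r\ge0}\big(\sqrt{\theta(r)}-\alpha r\big).\tag{4}$$
This proves the bound on $F$ for $r\le1/2$, where $F=\sqrt\theta$.

Since $0.62^3<1/4<0.63^3$, we have $0.225<0.37^{3/2}<\psi(1)<0.38^{3/2}<1/4$. As $\psi$ is nonincreasing, $\psi(\alpha)<1/4$.

Now let $r>1/2$. We have $\theta\le\min\{r,1\}\le0.9r+0.1$, so
$$F^2=r^2+\theta/2\le r^2+0.45r+0.05\le(r+\psi(1))^2.$$
For $\alpha=1$, the maximizer $r_1$ in (4) satisfies $4r_1^2=2^{2/3}-1<1$, so $r_1<r$. Evaluating (4) at $r_1$ gives $\psi(\alpha)\ge\psi(1)-(\alpha-1)r$. Hence $F\le r+\psi(1)\le\alpha r+\psi(\alpha)$. ∎

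**Proof of Theorem 3.5.** Assume $\mathcal G$.

*Coverage.* Let $h=h(\hat c)$, so $h\ge r$. Lemma 3.2 gives $h(h-8\lambda)\le\Phi(\hat v)$. Thus either $h\le8\lambda$ or $(h-8\lambda)^2\le\Phi(\hat v)$. In both cases $h\le\hat r$.

*Radius.* Take $v=\theta w$ from Lemma 3.3. Then $c(v)=c_0+e$, where
$$c_0=\bar x+\theta\sum_iw_iu_i,\qquad e=(1-\theta)\bar\xi+\theta\sum_iw_i\xi_i.$$
Here $c_0$ is a convex combination of the $x_i$, and $e$ is a convex combination of the $\xi_i$. Hence $|\langle x_j-c_0,e\rangle|\le2r\ell$. Also,
$$\begin{aligned}\|e\|^2&\le(1-\theta)^2(M+\ell)^2+2\theta(1-\theta)(M^2+\kappa)+\theta^2(N^2\|w\|^2+\kappa)\\&\le(M+\ell)^2+\theta^2N^2\|w\|^2+2\theta\kappa.\end{aligned}$$
Lemma 3.3 now gives
$$h(c(v))^2\le F^2+4r\ell+(M+\ell)^2+2\theta\kappa.$$
Since $\theta\le\min\{r/N,1\}$, we have $\theta\kappa\le2r\ell+\ell^2$. By Lemma 3.2 and $\ell\le\lambda$,
$$\Phi(\hat v)\le\Phi(v)\le F^2+M^2+32r\lambda+2M\lambda+11\lambda^2+2\eta.\tag{5}$$
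Write $\psi=\psi(\alpha)$ and $H=\alpha r+\psi N+M$. Lemma 3.4 gives $F^2+M^2\le H^2$.

If $\epsilon>0$, the right side of (5) is at most
$$H^2+(32r+6M)\lambda+17\lambda^2\le(H+16\lambda)^2.$$
So $\hat r\le H+24\lambda$, which is (ii).

If $\epsilon=0$ and $\alpha<2$, then $0<\psi<1/4$, and the right side of (5) is at most
$$H^2+(32r+2M+20N)\ell+21\ell^2\le(H+10\ell/\psi)^2.$$
So $\hat r\le H+10\ell/\psi+8\ell\le H+12\ell/\psi$, which is (i). ∎

**Proof of Theorem 3.6.** Rescale so that $\sigma=1$.

*(i)* Users release $y_i=x_i+\xi_i$ with standard Gaussian noise. Let $B=B(c,s)$ be the MEB of the $y_i$. The protocol outputs $c$ and the radius $s+\sqrt d+t+\sqrt{2t\omega}$. With probability at least $1-\beta/2$, all $\|\xi_i\|\le\omega$. In that case $s\le r+\omega$, which gives the radius bound.

For coverage we use a leave-one-out count, as in Gärtner & Welzl (2001). Let $B_i=B(c_i,s_i)$ be the MEB of the reports other than $y_i$. Let $\pi_i$ be the conditional probability, given those reports, that $y_i\notin B_i$. Since at most $d+1$ points determine $B$, at most $d+1$ indices have $y_i\notin B_i$. Hence $\sum_i\mathbb E\pi_i\le d+1$.

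Call $i$ *bad* in either of two cases:

- $\pi_i>1/2$ and $\|\xi_i\|>\sqrt d+t$;
- $\pi_i\le1/2$ and $d(y_i,B_i)>t$.

Given the other reports, $i$ is bad with probability at most $2\pi_ie^{-t^2/2}$. In the first case this follows from (F2). In the second it follows from (F3), because $\Psi(b+t)\le e^{-t^2/2}\Psi(b)$ for $b\ge0$. So some index is bad with probability at most $2(d+1)e^{-t^2/2}=\beta/2$.

Assume that no index is bad and that all $\|\xi_i\|\le\omega$. If $\pi_i>1/2$, then $\|x_i-c\|\le s+\sqrt d+t$, so $x_i$ is covered.

If $\pi_i\le1/2$, then $x_i\in B_i$, since otherwise a separating half-space would give $\pi_i>1/2$. If also $y_i\in B_i$, then $B=B_i$, and $x_i$ is covered.

In the remaining case, $x_i\in B_i$, $y_i\notin B_i$, $s>0$, and $s_i\le s\le s_i+t$. By (1), $\Delta=\|c-c_i\|$ satisfies $\Delta^2\le s^2-s_i^2\le2st$. The function
$$f(x)=(\|x-c\|^2-s^2)-(\|x-c_i\|^2-s_i^2)$$
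is affine with gradient of norm $2\Delta$, and $f(y_i)\le0$. Therefore
$$\|x_i-c\|^2-s^2\le f(x_i)\le2\Delta\omega.$$
Suppose $g=\|x_i-c\|-s$ is positive. The last display gives $g\le\Delta\omega/s$, and the triangle inequality gives $g\le\Delta$. Thus $g^2\le\Delta^2\omega/s\le2t\omega$, and $x_i$ is covered.

*(ii)* Users release their points with budget $\delta\rho$, and then their distances to $\bar y$ with budget $(1-\delta)\rho$. The center is $\bar y$. The radius is the largest distance report plus $\sqrt{2\ln(3/\beta)/(1-\delta)}$.

Each of the following events fails with probability at most $\beta/3$:

- $\|\bar\xi\|\le(\sqrt d+\sqrt{2\ln(3/\beta)})/\sqrt{\delta n}$.
- All second-round noises are at most $\sqrt{2\ln(3n/\beta)/(1-\delta)}$.
- The user farthest from $\bar y$, with ties broken by index, has second-round noise at least $-\sqrt{2\ln(3/\beta)/(1-\delta)}$. This user is determined before the second round.

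The third event gives coverage. The first two give the radius bound, because $h(\bar y)\le2r+\|\bar\xi\|$. ∎

**Proof of Theorem 3.7.** Privacy follows from the Gaussian mechanism. Assume $\mathcal G$, so that all $\|\xi_i\|\le N+\ell$. Put $r=\mathrm{OPT}_k(P)$ and $T=\max\{s,N\}$.

*Radius.* Choose each optimal center of $P$ as the MEB center of its cluster. It then lies in the convex hull of that cluster. If $c^\star$ serves $x_j$, then $|\langle\xi_j,x_j-c^\star\rangle|\le2r\ell$, and so
$$\|y_j-c^\star\|^2\le r^2+4r\ell+(N+\ell)^2\le\big(\sqrt{r^2+N^2}+3\ell\big)^2.$$
Hence $T\le\alpha(\sqrt{r^2+N^2}+3\ell)$, which gives the upper bound on $\hat r$.

*Coverage.* Let $c$ be the center of the part containing $y_j$. If this part has radius $0$, then $\|x_j-c\|=\|\xi_j\|\le T+\ell$.

Otherwise, write $c=\sum_iw_iy_i$ as a convex combination of boundary points of the part. Taking norms in $w_j(y_j-c)=-\sum_{i\ne j}w_i(y_i-c)$ shows that $w_j\le1/2$. Within the part, $\|x_i-x_j\|\le2s+2(N+\ell)\le4T+2\ell$. Therefore
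$$\begin{aligned}\|x_j-c\|^2&=\|y_j-c\|^2-\|\xi_j\|^2+2\sum_iw_i\langle\xi_j,\xi_i\rangle+2\sum_iw_i\langle\xi_j,x_i-x_j\rangle\\&\le s^2+(2w_j-1)N^2+3\kappa+2\ell(4T+2\ell)\\&\le T^2+14T\ell+7\ell^2\le\hat r^2.\qquad∎\end{aligned}$$

### A.3 PROOFS FOR SECTION 4

**Proof of Lemma 4.1.** We may assume $\sqrt d\ge12$. Let $Y=\mathcal M(X)$, and compare the pairs $(X+u,Y)$ and $(X,Y)$ for a fixed $u\in\mathbb{R}^d$.

Their first coordinates have order-$a$ divergence $a\|u\|^2/(2\tau^2)$. Given that the first coordinate equals $x$, the second has law $\mathcal M(x-u)$ in one pair and $\mathcal M(x)$ in the other. By composition, the pairs have divergence at most $a\|u\|^2/(2\nu^2)$. By data processing, $W=(X-Y)/\nu$ satisfies
$$D_a(W+u\,\|\,W)\le a\|u\|^2/2\qquad\text{for all }u\text{ and all }a>1.\tag{6}$$

Let $b=\sqrt d-6$. Let $\chi$ equal $1$ on $[0,b-6]$, equal $0$ on $[b,\infty)$, and be linear in between. It suffices to prove that $p:=\mathbb E\chi(\|W\|)\le1/2$.

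Adding independent Gaussian noise to $W$ preserves (6), and $\chi$ is bounded and continuous. By letting the variance of that noise tend to zero, we may assume that $W$ has a smooth positive density $f$.

Let $S=\nabla\ln f(W)$. Applying (6) with shift $-u/a$ gives
$$\mathbb E\Big[\big(f(W+u/a)/f(W)\big)^a\Big]\le e^{\|u\|^2/2}.$$
As $a\to\infty$, Fatou's lemma yields $\mathbb Ee^{\langle u,S\rangle}\le e^{\|u\|^2/2}$. By (F2), $\mathbb E(\|S\|-\sqrt d)_+\le\sqrt{\pi/2}<2$.

The vector field $w\mapsto\chi(\|w\|)w$ is Lipschitz and compactly supported. Its divergence is at least $d\,\chi(\|w\|)-b/6$ almost everywhere. Integration by parts gives
$$dp-b/6\le-\mathbb E\big[\chi(\|W\|)\langle W,S\rangle\big]\le b\,\mathbb E\big[\chi(\|W\|)\|S\|\big]\le b(p\sqrt d+2).$$
Since $d-b\sqrt d=6\sqrt d$ and $b\le\sqrt d$, we conclude that $p\le13/36$. ∎

**Proof of Lemma 4.2.** Let $\mu=R_m/\sigma>0$. By Lemma 2.2, the order-$a$ divergences between $Q_0$ and $Q_i$ are at most $a\mu^2/2$ in both directions.

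Suppose first that $\mu^2=\ln(1/(7\beta))$. By Cauchy–Schwarz, $Q_0(A)^2\le Q_i(A)e^{\mu^2}$. Hence $Q_i(A)\ge28\beta/25>\beta$.

Otherwise $\mu=\sqrt{2\ln m}-3$. We combine the truncated second-moment method (Ingster & Suslina, 2003) with the product structure of transcripts (Bar-Yossef et al., 2004).

The density $\Lambda_i=dQ_i/dQ_0$ is the product of the likelihood ratios of user $i$'s messages, since all other factors cancel. Likewise, for $i\ne j$, the product $\Lambda_i\Lambda_j$ is the density of the transcript law when both users are moved. Thus $\mathbb E_0[\Lambda_i\Lambda_j]=1$.

Let $\delta=e^{-9/2}$, so that $\ln(\delta m)=\mu^2/2+3\mu$. For $t>0$, we have $\mathbb E_i\Lambda_i^t\le e^{t(t+1)\mu^2/2}$. Markov's inequality with $t=3/\mu$ gives $Q_i(\Lambda_i>\delta m)\le\delta$. Define
$$\Gamma=\frac1m\sum_{i=1}^m\Lambda_i\mathbf 1\{\Lambda_i\le\delta m\}.$$
Then $\mathbb E_0\Gamma\ge1-\delta$. The diagonal terms of $\mathbb E_0\Gamma^2$ total at most $\delta$, and the others total at most $1$. Therefore $\mathbb E_0(\Gamma-1)^2\le3\delta$, and
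$$\frac1m\sum_iQ_i(A)\ge\mathbb E_0[\Gamma\mathbf 1_A]\ge\frac25-\sqrt{3\delta}>\frac18\ge\beta.\qquad∎$$

**Proof of Theorem 4.3.** Consider a protocol with ratio $\alpha$, additive error $E$, and output center $\hat c$.

*One outlier.* The first bound is trivial for $\alpha\ge2$. For $\alpha<2$, choose $\phi\in(0,\pi/4)$ with $\cos^3\phi=\alpha/2$, and set $\tau=\sigma\tan\phi$. Give user 1 the point $X\sim\mathcal N(0,\tau^2I_d)$, and place all other users at the origin. Then $\mathrm{OPT}_1\le\|X\|/2$.

By Lemma 2.2, $\hat c$ is $\rho$-CGP as a function of $X$. So Lemma 4.1 applies with $\nu=\sigma\sin\phi$. Since $1/2+e^{-2}+\beta<1$, with positive probability the protocol succeeds while $\|X-\hat c\|>\nu(\sqrt d-12)$ and $\|X\|\le\tau(\sqrt d+2)$. Hence
$$E\ge\nu(\sqrt d-12)-\frac{\alpha\tau}2(\sqrt d+2)\ge\sigma\big(\sqrt d\,\sin^3\phi-14\sin\phi\big)\ge\sigma\big(\psi(\alpha)\sqrt d-12\big).$$

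*Coincident points.* Give every user the same point $X\sim\mathcal N(0,\tau^2I_d)$, so that $\mathrm{OPT}_1=0$. By Lemma 2.2, $\hat c$ is $n\rho$-CGP as a function of $X$. Lemma 4.1 gives $E\ge\nu(\sqrt d-12)$, and $\nu\to\sigma/\sqrt n$ as $\tau\to\infty$. This implies the second bound.

*A hidden user.* Suppose $E<R_n$, and place all users at the origin. With probability at least $7/8$, the output ball has radius less than $R_n$, and then it misses one of $\pm R_ne_1$. So one of these two points is missed with probability at least $7/16>2/5$. By Lemma 4.2, moving some user to that point makes coverage fail with probability greater than $\beta$. This is a contradiction. ∎

**Proof of Theorem 4.4.** Consider a protocol with additive error $E$. Every dataset below has at most $k$ distinct points. Thus $\mathrm{OPT}_k=0$, and success requires a center within distance $E$ of each point.

For the first bound, give user 1 the point $X\sim\mathcal N(0,\tau^2I_d)$, and put $T=E+\tau(\sqrt d+2)$. Place the other users so that they occupy exactly the points $3jTe_1$ for $1\le j\le k-1$. Let $\hat c$ be the output center of least norm, which is $\rho$-CGP as a function of $X$.

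Suppose the protocol succeeds and $\|X\|\le\tau(\sqrt d+2)$. The fixed points use $k-1$ distinct centers, each of norm greater than $T$. The center serving $X$ has norm at most $T$, so it is $\hat c$. Since $1/2+e^{-2}+\beta<1$, Lemma 4.1 gives $E\ge\nu(\sqrt d-12)$. As $\tau\to\infty$, we have $\nu\to\sigma$.

For the second bound, let $m=n-k+2$ and $R=R_m$. Place $m$ users at the origin, and one user at $jRe_1$ for each $2\le j\le k-1$. Let $A_\pm$ be the event that some point of $\{0,\pm Re_1\}\cup\{jRe_1:2\le j\le k-1\}$, with the indicated sign, is at distance at least $R/2$ from every output center.

The $k+1$ points $jRe_1$ with $-1\le j\le k-1$ are pairwise at least $R$ apart. So $A_+$ or $A_-$ always occurs, and one of them has probability at least $1/2$. By Lemma 4.2, that event has probability greater than $\beta$ after some user moves from the origin to the corresponding point $\pm Re_1$. The origin remains occupied because $m\ge2$. Hence $E\ge R/2$. ∎

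**Proof of Theorem 4.5.** For (i), the upper bound is Theorem 3.5(ii) with $\epsilon=1/2$. The lower bound is Theorem 4.3, where the terms $12\sigma$ are absorbed because $E_1(\alpha)\ge R_n=\Omega(\sigma)$.

For (ii), Theorem 4.3 gives $E_1(\alpha)\ge\sigma(T-12)$. The upper bound has three cases.

- If $T$ is one of the first two quantities, then $L=o(T^2)$. Apply Theorem 3.5(ii) with $\epsilon=\sqrt L/T\to0$.
- If $T=\sqrt{2\ln n}$ and $\alpha<2$, then $d=o(\ln n)$. Apply Theorem 3.6(i).
- If $T=\sqrt{2\ln n}$ and $\alpha\ge2$, apply Theorem 3.6(ii) with $\delta=\sqrt{d/n}/T\to0$.

Part (iii) follows from Theorem 3.7 with an exact solver and from Theorem 4.4, using $n-k+2\ge n/2$. ∎
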